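\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cP}{\mathcal P}
\newcommand{\m}{\mathfrak m}
\newcommand{\one}{\mathbf 1}
\newcommand{\Law}{\operatorname{Law}}

\title{Fully Coupled Lipschitz Mean-Field FBS$\Delta$Es on a Finite Horizon:\\ Stability Implies Solvability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper characterizes well-posedness of fully coupled nonlinear mean-field forward--backward stochastic difference equations with a finite horizon and finite-dimensional states. The coefficients are random and globally Lipschitz, both in the unknowns and, for the quadratic Wasserstein distance, in the law of the solution. We prove that the system has a unique square-integrable adapted solution for every additive source, depending on it in a Lipschitz way, if and only if differences of solutions obey the usual a priori estimate. It is enough that this estimate hold locally with a common constant. No monotonicity, domination, smallness or continuation path is required, and the filtration is arbitrary apart from a trivial initial $\sigma$-field. The proof turns the mean-square estimate into a pointwise one and applies Borsuk's antipodal theorem on a finite scenario tree. The result contains the domination--monotonicity theorem of Zheng, Meng and Tang and extends it from first moments to laws. It also covers a class of strongly coupled systems with no monotone orientation. A buffer-adjustment game illustrates the criterion.
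\end{abstract}

\section{Introduction}
Forward--backward stochastic difference equations (FBS$\Delta$Es) express the optimality and equilibrium conditions of discrete-time stochastic models. Their nonlinear solvability theory largely follows the continuation method of Hu and Peng~\cite{HP}, Yong~\cite{Yong} and Peng and Wu~\cite{PW}. That method needs an a priori estimate along a whole path of systems, together with a solvable system at the start of the path. Monotonicity supplies both. The domination--monotonicity conditions of Yu~\cite{Yu} and Tian and Yu~\cite{TY} are a flexible form of this hypothesis.

In discrete time, Ji and Liu~\cite{JL} treated linear and monotone nonlinear systems, and Niu, Meng, Li and Tang~\cite{NMLT} introduced the domination--monotonicity conditions. Law-dependent systems were solved under monotonicity conditions by Reisinger, Stockinger and Zhang~\cite{RSZ} and, with delayed and anticipated laws, by Wang~\cite{Wang}. Chen and Zhang~\cite{CZ} use a weighted contraction on an infinite horizon. These nonlinear results give sufficient conditions. For linear mean-field systems, Ma, Mou and Ho~\cite{MMH} obtained a necessary and sufficient condition in terms of Riccati equations.

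The closest antecedent is Theorem~1 of Zheng, Meng and Tang~\cite{ZMT}. It gives existence, uniqueness and stability for Lipschitz systems with first-moment interaction under domination--monotonicity, and it leaves necessary conditions and full law dependence untreated. The present paper goes beyond it in three respects.
\begin{itemize}
\item[(N1)] The structural hypothesis is replaced by a \emph{necessary and sufficient} one. For Lipschitz coefficients on a finite horizon, the a priori estimate for the given system alone implies existence.
\item[(N2)] The estimate is needed only \emph{locally}, with a common constant. Global uniqueness and the global estimate then follow.
\item[(N3)] The coefficients may depend on the \emph{joint law of the whole solution}, in a $W_2$-Lipschitz way, and the innovations need not generate the filtration.
\end{itemize}
Table~\ref{tab} places the result among the closest ones.

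\begin{table}[ht]
\centering\small
\caption{Finite-horizon well-posedness results for mean-field FBS$\Delta$Es.}\label{tab}
\begin{tabular}{lllll}
\hline
 & Coefficients & Interaction & Hypothesis & Status\\
\hline
\cite{MMH} & linear & means & Riccati solvability & necessary and sufficient\\
\cite{RSZ,Wang} & Lipschitz & laws & monotonicity & sufficient\\
\cite{ZMT} & Lipschitz & means & domination--monotonicity & sufficient\\
Here & Lipschitz & law of the path & local a priori estimate & necessary and sufficient\\
\hline
\end{tabular}
\end{table}

On a finite probability space, (N1) is Brouwer's invariance of domain. Schauder extended that theorem to compact perturbations of the identity, and Petryshyn's theory treats maps with stable Galerkin approximations; see~\cite{Deimling,Petryshyn}. Our operator is in general not a compact perturbation of the identity. Moreover, its Galerkin errors need not be uniformly small on mean-square balls, because a process can take large values on small events. The new step is to show that the a priori estimate itself excludes such spikes (Lemma~\ref{lem:point}). This allows a degree argument on a pointwise bounded subset of a suitable finite tree.

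Three ingredients are borrowed. The antipodal homotopy comes from the classical proof of invariance of domain~\cite[\S4]{Deimling}. The rapidly alternating sets in Lemma~\ref{lem:point} are the chattering device of relaxed control~\cite{Warga}. The passage from local to global inversion is the Hadamard--L\'evy argument in Plastock's form~\cite{Plastock}.

Sections~\ref{sec:form} and~\ref{sec:main} give the setting and the results, and Section~\ref{sec:proof} the proofs. Section~\ref{sec:game} treats the game. Section~\ref{sec:scope} lists the limitations, and Section~\ref{sec:end} concludes.

\section{System Formulation and Hypotheses}\label{sec:form}
Fix $N\ge1$ and $\mathbb T=\{0,\dots,N-1\}$. Let $(\mathcal F_k)_{k=-1}^{N-1}$ be a complete filtration with $\mathcal F_{-1}$ trivial. Write $\cH_k=\mathcal F_{k-1}$ and $\E_k=\E[\,\cdot\mid\cH_k]$. The scalar innovation $w_k$ is $\cH_{k+1}$-measurable, with $\E_kw_k=0$ and $\E_kw_k^2=1$. The symbol $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the mean-square norm. Relations between random variables or events hold up to null sets.

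Let $N^2$ be the Hilbert space of processes $u=(u_k)_{k=0}^N$ with $u_k=(x_k,y_k)\in L^2(\cH_k;\R^{2n})$, normed by $\|u\|^2=\sum_k\|u_k\|^2$. For $k\in\mathbb T$ put
\[
y'_{k+1}=\E_ky_{k+1},\quad z'_{k+1}=\E_k[y_{k+1}w_k],\quad
\theta_k=(x_k,y'_{k+1},z'_{k+1}),\quad \xi_k=(u_k,y'_{k+1},z'_{k+1}).
\]
Set also $\xi_N=(u_N,0,0)$, $\xi_{-1}=0$, $\xi(u)=(\xi_0,\dots,\xi_N)$ and $\m(u)=\Law(\xi(u))$. Laws lie in the space $\mathcal P_2$ of probability measures on $\R^{4n(N+1)}$ with finite second moment, equipped with the Wasserstein distance $W_2$. Since $1$ and $w_k$ are conditionally orthonormal,
\begin{equation}\label{bessel}
|y'_{k+1}|^2+|z'_{k+1}|^2\le\E_k|y_{k+1}|^2,\qquad
W_2(\m(u),\m(v))\le\|\xi(u-v)\|\le\sqrt2\,\|u-v\|.
\end{equation}

\subsection{Coupled mean-field recursion}
For a source $r=(r^x,r^y)\in N^2$, consider
\begin{equation}\label{system}
\begin{cases}
x_{k+1}=b(k,\theta_k,\m(u))+\sigma(k,\theta_k,\m(u))w_k+r^x_{k+1},\\
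y_k=-f(k+1,\theta_k,\m(u))+r^y_k,\qquad k\in\mathbb T,\\
x_0=\Lambda(y_0,\m(u))+r^x_0,\qquad y_N=\Phi(x_N,\m(u))+r^y_N.
\end{cases}
\end{equation}
All coefficients take values in $\R^n$, and $\Gamma=(f,b,\sigma)$.

\begin{assumption}\label{A1}
The map $\Lambda$ is deterministic. For fixed arguments, $\Phi$ is $\cH_N$-measurable, and $b(k,\cdot)$, $\sigma(k,\cdot)$, $f(k+1,\cdot)$ are $\cH_k$-measurable. Each of these maps $h$ satisfies $h(0,\delta_0)\in L^2$ and, outside one null set,
\[
|h(a,\m)-h(a',\m')|\le L\bigl(|a-a'|+W_2(\m,\m')\bigr)\quad\text{for all }a,a',\m,\m'.
\]
\end{assumption}

Means are $W_2$-Lipschitz, so the system of~\cite{ZMT} is the special case in which $r=0$ and only $\E\theta_k$ and $\E x_N$ enter.

Every $u\in N^2$ solves~\eqref{system} for exactly one source. We denote this source by $\cR(u)$ and call it the residual of $u$. The a priori stability estimate is
\begin{equation}\label{S}
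\|u-\bar u\|\le K\|\cR(u)-\cR(\bar u)\|.
\end{equation}
It does not presuppose solvability for any prescribed source.

\begin{assumption}\label{A2}
There is $K>0$ such that every $u^0\in N^2$ has a neighborhood in which all pairs $u,\bar u$ satisfy~\eqref{S}. The neighborhood may depend on $u^0$.
\end{assumption}

\section{Main Results}\label{sec:main}
\subsection{Principal solvability statement}

\begin{theorem}\label{thm}
Let Assumption~\ref{A1} hold and let $K>0$. The following are equivalent.
\begin{itemize}
\item[(a)] System~\eqref{system} is well posed: for every $r\in N^2$ it has exactly one solution $u\in N^2$, and the map $r\mapsto u$ is $K$-Lipschitz.
\item[(b)] Estimate~\eqref{S} holds for all $u,\bar u\in N^2$.
\item[(c)] Assumption~\ref{A2} holds with the constant $K$.
\end{itemize}
In this case, let $u$ be the solution for $r=0$, and let $\bar u\in N^2$ solve the source-free system with any other coefficients. Write $\delta\Lambda,\delta\Phi,\delta\Gamma_k$ for the differences of the two sets of coefficients along $\bar u$. Then
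\begin{equation}\label{coef}
\|u-\bar u\|^2\le K^2\Bigl(|\delta\Lambda|^2+\|\delta\Phi\|^2+\sum_{k\in\mathbb T}\|\delta\Gamma_k\|^2\Bigr).
\end{equation}
\end{theorem}

Taking the other coefficients and $\bar u$ to be zero turns~\eqref{coef} into an a priori bound for $u$. Thus~\eqref{coef} contains both estimates of~\cite[Theorem~1]{ZMT}.

For two processes $u,\bar u$, a hat denotes a difference. For instance, $\hat\cR=\cR(u)-\cR(\bar u)$, and $\hat b_k$ is the difference of the time-$k$ drifts evaluated along $u$ and along $\bar u$. Call the coefficients \emph{time-local} if the time-$k$ coefficients depend on $\m(u)$ only through $\Law(\theta_k)$, $\Phi$ only through $\Law(x_N)$, and $\Lambda$ not at all. Put
\[
\cP=-\langle\hat\Lambda,\hat y_0\rangle+\E\langle\hat\Phi,\hat x_N\rangle-\sum_{k\in\mathbb T}\E\langle\hat\Gamma_k,\hat\theta_k\rangle .
\]

\begin{corollary}[Domination--monotonicity with laws]\label{c1}
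Let the coefficients be time-local and satisfy Assumption~\ref{A1}. Suppose that, for some $C_0$, one of the following holds for all $u,\bar u\in N^2$ and $k\in\mathbb T$:
\begin{align*}
&\text{\rm(A)}\quad |\hat\Lambda|\le C_0|\cP|^{1/2},\qquad \|(\hat b_k,\hat\sigma_k)\|\le C_0\bigl(\|\hat x_k\|+|\cP|^{1/2}\bigr);\\
&\text{\rm(B)}\quad \|\hat\Phi\|\le C_0|\cP|^{1/2},\qquad \|\hat f_k\|\le C_0\bigl(\|\hat y_{k+1}\|+|\cP|^{1/2}\bigr).
\end{align*}
Then~\eqref{system} is well posed, with $K=K(N,L,C_0)$. The hypotheses of~\cite[Theorem~1]{ZMT} imply {\rm(A)} or {\rm(B)}, in either orientation.
\end{corollary}

\begin{corollary}[Strong coupling without orientation]\label{c2}
Let the coefficients be time-local and satisfy Assumption~\ref{A1}, with $\Lambda$ constant. Put $a_k=\|\hat x_k\|$ and $c_k=\|(\hat y'_{k+1},\hat z'_{k+1})\|$. Suppose there are $\gamma\ge0$ and $\ell>1+\gamma$ such that, for all $u,\bar u\in N^2$ and $k\in\mathbb T$,
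\[
\|(\hat b_k,\hat\sigma_k)\|\ge\ell c_k-\gamma a_k,\qquad
|\E\langle\hat f_k,\hat x_k\rangle|\ge a_k(\ell a_k-\gamma c_k),\qquad
|\E\langle\hat\Phi,\hat x_N\rangle|\ge\ell a_N^2 .
\]
Then~\eqref{system} is well posed.
\end{corollary}

\begin{corollary}[For linear systems, existence implies uniqueness]\label{c3}
Let $\Lambda=\Lambda_0y_0$, $\Phi=Px_N+\bar P\,\E x_N$ and $\Gamma_k=A_k\theta_k+\bar A_k\E\theta_k$. Assume that the matrices $\Lambda_0,\bar P,\bar A_k$ are deterministic, and that $P$ and $A_k$ are bounded and $\cH_N$- and $\cH_k$-measurable, respectively. If~\eqref{system} has a solution for every source, then it is well posed.
\end{corollary}

\subsection{A nonlinear mean-field example}
\begin{example}\label{ex}
Let $n=1$ and choose signs $\varsigma_0,\dots,\varsigma_N\in\{-1,1\}$. Let $\phi$ be Lipschitz with $\phi'\ge4$ almost everywhere. Let $\kappa$ be a $1$-Lipschitz function of a law on $\R$, such as the standard deviation or the hyperbolic tangent of the mean. Let $\Xi_k:\R^2\to\R^2$ be $\cH_k$-measurable and uniformly Lipschitz, with $\Xi_k(0)\in L^2$ and $|\Xi_k(p)-\Xi_k(p')|\ge4|p-p'|$. Take $\Lambda$ constant and
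\begin{gather*}
(b_k,\sigma_k)=\bigl(x_k+\kappa(\Law y'_{k+1}),\,0\bigr)+\Xi_k(y'_{k+1},z'_{k+1}),\\
f_k=-y'_{k+1}+\varsigma_k\phi(x_k)+\kappa(\Law x_k),\qquad
\Phi=\varsigma_N\phi(x_N)+\kappa(\Law x_N).
\end{gather*}
This system is well posed for every $N$.
\end{example}

\begin{proof}[Verification]
The increments of the $\kappa$-terms are at most $c_k$, $a_k$ and $a_N$, respectively. Hence Corollary~\ref{c2} applies with $\ell=3$ and $\gamma=1$.
\end{proof}

Take for instance $\Xi_k(y,z)=(4y,-4z)$. The pairing $\E\langle\hat\Gamma_k,\hat\theta_k\rangle$ is positive when only $y'$ is varied by a constant, and negative when only $z'$ is. So neither orientation of~\cite{ZMT} holds, even when $\kappa$ depends only on the mean.

\section{Proofs and Finite-Tree Construction}\label{sec:proof}
\subsection{Structure of the residual}
Put $\lambda_0=1$, $\lambda_k=1+\lceil|w_{k-1}|\rceil$ for $k\ge1$, and $\Pi_k=\lambda_0\cdots\lambda_k$. These variables are $\cH_k$-measurable positive integers, and
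\begin{equation}\label{weights}
\E_{k-1}\lambda_k^2\le9,\qquad \E_k\Pi_l^2\le9^{\,l-k}\Pi_k^2\quad(l\ge k).
\end{equation}
From~\eqref{system}, $\cR_k(u)=\Psi_k(\xi_{k-1},\xi_k,\m(u))$ for an $\cH_k$-measurable random function $\Psi_k$. With $L_1=1+2L$, it satisfies
\begin{equation}\label{lip}
|\Psi_k(a,c,\m)-\Psi_k(a',c',\m')|\le L_1\bigl(|c-c'|+\lambda_k|a-a'|+\lambda_kW_2(\m,\m')\bigr).
\end{equation}
For an adapted square-integrable array $\zeta=(\zeta_l)_{l=0}^N$, with $\zeta_{-1}=0$, write $\Psi(\zeta,\m)=(\Psi_l(\zeta_{l-1},\zeta_l,\m))_l$. By~\eqref{weights} and~\eqref{lip},
\begin{equation}\label{lip2}
\|\Psi(\zeta,\m)-\Psi(\zeta',\m')\|\le C\bigl(\|\zeta-\zeta'\|+W_2(\m,\m')\bigr).
\end{equation}
Here and through the end of Section~\ref{sec:tree}, $C$ depends only on $N$ and $L$. In particular, $\cR:N^2\to N^2$ is Lipschitz.

We use the fact that $W_2$-convergence is equivalent to convergence of the integrals of all continuous functions of at most quadratic growth~\cite[Definition~6.8 and Theorem~6.9]{Villani}. Together with Prokhorov's theorem, it shows that the laws of vectors dominated by one square-integrable variable form a relatively compact subset of $\mathcal P_2$.

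Let $D_k$ be the complement of the union of the at most countably many atoms of $\cH_k$.

\begin{lemma}\label{lem:diffuse}
One has $D_k\subset D_{k+1}$. Moreover, there are subsets $B_j\in\cH_k$ of $D_k$ such that $\E[\one_{B_j}Z]\to\frac12\E[\one_{D_k}Z]$ for every integrable $Z$.
\end{lemma}
\begin{proof}
Let $A$ be an atom of $\cH_{k+1}$. The set $D_k$ splits into finitely many $\cH_k$-sets of probability less than $\mathbb P(A)$. None of them contains $A$, so each is disjoint from $A$. This proves the inclusion.

Repeated halving of $D_k$ gives orthogonal Rademacher functions $2\cdot\one_{B_j}-\one_{D_k}$. Bessel's inequality gives the limit for $Z\in L^2$, and density gives it for $Z\in L^1$.
\end{proof}

\subsection{A pointwise form of the stability estimate}
In this subsection and the next two, fix $u^0\in N^2$ and $\rho>0$, and \emph{assume that~\eqref{S} holds on the closed ball of radius $2\rho$ around $u^0$}.

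\begin{lemma}\label{lem:point}
There is $C_*=C_*(N,L,K)$ with the following property. For $u,\bar u$ within distance $\rho$ of $u^0$, put
\[
e_k=\E_k\sum_{l\ge k}|\hat u_l|^2,\qquad s_k=\E_k\sum_{l\ge k}|\hat\cR_l|^2 .
\]
Then, for $1\le k\le N$,
\begin{equation}\label{point}
e_k\le C_*\bigl[\lambda_k^2(e_{k-1}+\|\hat u\|^2)+s_k\bigr]\qquad\text{on }D_k .
\end{equation}
\end{lemma}

\begin{proof}
Denote the bracket in~\eqref{point} by $h$, and let $\eta\in(0,1)$ be chosen below. Take any $A\in\cH_k$ contained in
\[
A^*=D_k\cap\{e_k>\eta^{-2}\lambda_k^2e_{k-1}\},
\]
and set $a^2=\E[\one_Ae_k]$.

\emph{Step 1: splicing on $A$ has a small effect at earlier times.}
Since $\E_{k-1}e_k\le e_{k-1}$, the set $A$ misses $\{e_{k-1}=0\}$, and the conditional Markov inequality gives
\begin{equation}\label{light}
\E_{k-1}[\lambda_k^2\one_A]\le\eta^2 .
\end{equation}
For an $\cH_k$-set $B\subset A$, define a process $u^B$ and an array $\zeta^B$ by
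\[
u^B_l=\bar u_l+\one_{\{l\ge k\}}\one_B\hat u_l,\qquad
\zeta^B_l=\xi_l(\bar u)+\one_{\{l\ge k\}}\one_B\xi_l(\hat u).
\]
Each value of $u^B$ is the corresponding value of $u$ or of $\bar u$. Hence $\|u^B-u^0\|\le\sqrt2\rho$, and both $\|u^B-u\|$ and $\|u^B-\bar u\|$ are at most $\|\hat u\|$.

The arrays $\xi(u^B)$ and $\zeta^B$ differ only at time $k-1$, in the two conditional projections. By~\eqref{light} and conditional Cauchy--Schwarz, the size of that difference is at most
\[
\E_{k-1}[\lambda_k\one_A|\hat y_k|]\le\eta\,\bigl(\E_{k-1}[\one_Ae_k]\bigr)^{1/2}.
\]
Therefore
\begin{equation}\label{splice}
\|\xi(u^B)-\zeta^B\|\le\eta a .
\end{equation}

\emph{Step 2: two splices with nearly the same law.}
With $B_j$ from Lemma~\ref{lem:diffuse}, put $B=A\cap B_j$, $B'=A\setminus B_j$, $v=u^B$ and $v'=u^{B'}$. Then $\|v-v'\|=a$. For a continuous $\varphi$ of at most quadratic growth,
\[
\E\varphi(\zeta^B)=\E\varphi(\zeta^\emptyset)+\E\bigl[\one_{B_j}(\varphi(\zeta^A)-\varphi(\zeta^\emptyset))\bigr]
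\longrightarrow\tfrac12\E\varphi(\zeta^\emptyset)+\tfrac12\E\varphi(\zeta^A).
\]
The same limit holds with $B'$ in place of $B$. So the laws of $\zeta^B$ and $\zeta^{B'}$ have a common $W_2$-limit as $j\to\infty$. By~\eqref{splice},
\[
W_2(\m(v),\m(v'))\le2\eta a+o(1).
\]

\emph{Step 3: absorption.}
By~\eqref{lip2}, \eqref{splice} and Step~2,
\[
\|\cR(v)-\cR(v')\|\le C\eta a+o(1)+\|\Psi(\zeta^B,\m(v))-\Psi(\zeta^{B'},\m(v))\|.
\]
The last difference vanishes before time $k$ and outside $A$. On $A$ it equals, up to sign,
\[
\Psi(\zeta^A,\m(v))-\Psi(\xi(\bar u),\m(v)),
\]
and there $\zeta^A_l=\xi_l(u)$ for $l\ge k$. By~\eqref{lip} and~\eqref{bessel}, its component at a time $l\ge k$ is therefore bounded on $A$ by
\[
|\hat\cR_l|+L_1\lambda_k|\xi_{k-1}(\hat u)|\one_{\{l=k\}}+2\sqrt2L_1\lambda_l\|\hat u\| .
\]
Now $|\xi_{k-1}(\hat u)|^2\le e_{k-1}$ by~\eqref{bessel}, and $\E_k\lambda_l^2\le9\lambda_k^2$ for $l\ge k$. Hence the squared norm of that difference is at most $C^2\E[\one_Ah]$.

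Apply~\eqref{S} to $v,v'$ and let $j\to\infty$. This gives
\[
a\le KC\eta a+KC(\E[\one_Ah])^{1/2}.
\]
Fix $\eta$ with $KC\eta\le\frac12$. Then $\E[\one_Ae_k]\le4K^2C^2\E[\one_Ah]$ for every $\cH_k$-subset $A$ of $A^*$. So $e_k\le4K^2C^2h$ on $A^*$. On $D_k\setminus A^*$ we have $e_k\le\eta^{-2}h$ by definition.
\end{proof}

\subsection{Reduction to a finite tree}\label{sec:tree}
Fix $r\in N^2$ and put $T(v)=\cR(u^0+v)-r$. In this subsection, assume that $|T_k(0)|\le\beta$ for all $k$, where $\beta$ is a constant. By~\eqref{lip} and~\eqref{bessel},
\begin{equation}\label{growth}
|T_k(v)|\le\beta+L_1\bigl(|\xi_k(v)|+\lambda_k|\xi_{k-1}(v)|+\sqrt2\lambda_k\rho\bigr)\qquad\text{if }\|v\|\le\rho .
\end{equation}
Lemma~\ref{lem:point} gives no information on atoms. We therefore keep finitely many atoms and discard the others.

\begin{lemma}\label{lem:atoms}
For every $\varepsilon>0$ there are decreasing sets $S_k\in\cH_k$ and increasing sets $O_k\in\cH_k$, with $S_0=\Omega$ and $O_0=\emptyset$, such that:
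\begin{itemize}
\item[(i)] $S_k$ is a finite union of atoms of $\cH_k$, $\ O_{k+1}\setminus O_k\subset S_k$, and $\Omega\setminus O_k\subset S_k\cup D_k$;
\item[(ii)] $\sum_k\|\one_{O_k}T_k(v)\|^2\le\varepsilon^2/4$ whenever $\|v\|\le\rho$ and $v_k=0$ on $O_k$ for every $k$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\gamma>0$. Given $S_k$, let $p_k$ be the least probability of one of its atoms, with $p_k=1$ if $S_k$ is empty. The set $S_k\setminus D_{k+1}$ is a countable union of atoms of $\cH_{k+1}$. Let $S_{k+1}$ consist of finitely many of them, chosen so that the remainder $U_{k+1}=S_k\setminus(D_{k+1}\cup S_{k+1})$ satisfies
\[
\E[\lambda_{k+1}^2\one_{U_{k+1}}]\le\gamma^2p_k .
\]
Put $O_{k+1}=O_k\cup U_{k+1}$. Then (i) follows by induction from $D_k\subset D_{k+1}$.

We have $\mathbb P(O_k)\le k\gamma^2$, and so $\E[\lambda_k^2\one_{O_k}]\le9N\gamma^2$. For $v$ as in (ii), $\xi_k(v)=0$ on $O_k$ and $\xi_{k-1}(v)=0$ on $O_{k-1}$. On $U_k\subset S_{k-1}$ we have $|\xi_{k-1}(v)|^2\le2\rho^2/p_{k-1}$. Thus~\eqref{growth} gives
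\[
\|\one_{O_k}T_k(v)\|\le C(\beta+\rho)\gamma .
\]
A small $\gamma$ yields (ii).
\end{proof}

\begin{lemma}\label{lem:tree}
Let $\varepsilon,S_k,O_k$ be as in Lemma~\ref{lem:atoms}, and let $M>0$. There are decreasing sets $G_k\in\cH_k$ with $G_0=\Omega$ and $G_k\cap O_k=\emptyset$, and finite partitions of the $G_k$ into non-null $\cH_k$-sets, called cells, with the following properties.

The weight $\Pi_k$ is constant on each time-$k$ cell. Let $V\subset N^2$ be the finite-dimensional space of those $v$ for which each $v_k$ is constant on the time-$k$ cells and zero outside $G_k$. Let $Q$ be the orthogonal projection onto $V$, and put $\Delta(v)=T(v)-QT(v)$. If $v\in V$, $\|v\|\le\rho$ and $|v_k|\le M\Pi_k$ for all $k$, then
\begin{equation}\label{error}
\|\Delta(v)\|\le\varepsilon,\qquad
\E_k\sum_{l\ge k}|\Delta_l(v)|^2\le\Pi_k^2\quad\text{on }G_k\setminus S_k .
\end{equation}
\end{lemma}

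\begin{proof}
If $|v_k|\le M\Pi_k$ for all $k$, then $|\xi_k(v)|\le4M\Pi_k$ by~\eqref{bessel} and~\eqref{weights}. The corresponding laws $\m(u^0+v)$ therefore lie in one compact set $\mathcal K\subset\mathcal P_2$. Write
\begin{gather*}
T_k(v)=\Psi^0_k\bigl(\xi_{k-1}(v),\xi_k(v),\m(u^0+v)\bigr),\\
\Psi^0_k(a,c,\m)=\Psi_k\bigl(\xi_{k-1}(u^0)+a,\ \xi_k(u^0)+c,\ \m\bigr)-r_k .
\end{gather*}
The function $\Psi_k^0$ is $\cH_k$-measurable and satisfies~\eqref{lip}. Let $\delta>0$. Constants denoted by $C'$ may depend on $N,L,M,\rho,\beta$, but not on $\delta$ or $v$.

\emph{Step 1: backward choice of partitions.}
For $k=N,\dots,0$ we choose a countable partition $(B^k_i)_{i\ge1}$ of $\Omega$ into $\cH_k$-sets. When $k<N$, the partition at time $k+1$ is already known. Let $\varpi_i$ be the constant value of $\Pi_{k+1}$ on $B_i^{k+1}$, with $\varpi_i=1$ for empty sets. Let $I_k$ be the least positive integer $I$ such that
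\[
\E_k\Bigl[\lambda_{k+1}^2\sum_{i>I}\one_{B_i^{k+1}}\Bigr]\le\delta^2 .
\]
The variable $I_k$ is $\cH_k$-measurable, and it is finite by conditional dominated convergence. We require the following on each set of the time-$k$ partition, omitting the conditions that involve $I_k$ when $k=N$.
\begin{itemize}
\item[(P1)] The variables $\one_{O_k}$, $\Pi_k$ and $I_k$ are constant.
\item[(P2)] As a function of $\omega$, $\Psi^0_k$ oscillates by at most $\delta$ in the supremum norm over $|a|,|c|\le4M\Pi_k$ and $\m\in\mathcal K$.
\item[(P3)] For $i\le I_k$, the vector $\E_k[(1,w_k)\one_{B_i^{k+1}}]$ oscillates by at most $\delta/(I_k\varpi_i)$.
\end{itemize}
Such a partition exists. Indeed, (P1) involves countably many values. On each resulting set, (P2) and (P3) concern measurable maps into separable spaces, namely a space of continuous functions on a compact metric space and a Euclidean space. At time $0$ we take the trivial partition.

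\emph{Step 2: forward choice of cells.}
The only time-$0$ cell is $\Omega$. The time-$(k+1)$ cells are the non-null sets $A\cap B_i^{k+1}$, where $A$ is a time-$k$ cell, $i$ is at most the value of $I_k$ on $A$, and $B_i^{k+1}$ is disjoint from $O_{k+1}$. There are finitely many of them. Let $G_{k+1}$ be their union, and put $Z_{k+1}=G_k\setminus(G_{k+1}\cup O_{k+1})$. By the choice of $I_k$,
\begin{equation}\label{tail}
\E_k[\lambda_{k+1}^2\one_{Z_{k+1}}]\le\delta^2 .
\end{equation}

\emph{Step 3: the error.}
Let $v$ be as in the statement. On a time-$k$ cell with $k<N$, we have $v_{k+1}=\sum_{i\le I_k}d_i\one_{B_i^{k+1}}$ with constants $|d_i|\le M\varpi_i$. By (P3), $\xi_k(v)$ oscillates by at most $M\delta$ on that cell. At time $N$ it is constant on cells.

Each time-$k$ cell lies in a time-$(k-1)$ cell. So~\eqref{lip} and (P2) show that $T_k(v)$ oscillates on it by at most $(1+2L_1M)\delta\Pi_k$. Since $Q$ averages over cells, $|\Delta_k(v)|\le C'\delta\Pi_k$ on $G_k$.

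Outside $G_l$ we have $\Delta_l(v)=T_l(v)$, and $|T_l(v)|\le C'\Pi_l$ by~\eqref{growth}. Also $\Omega\setminus G_l\subset O_l\cup Z_1\cup\dots\cup Z_l$. Consequently
\begin{equation}\label{errpoint}
|\Delta_l(v)|\le C'\Pi_l\Bigl(\delta+\sum_{j=1}^l\one_{Z_j}\Bigr)+\one_{O_l}|T_l(v)| .
\end{equation}
For $k<j\le l$, \eqref{weights} and~\eqref{tail} give
\[
\E_k[\Pi_l^2\one_{Z_j}]\le9^N\delta^2\Pi_k^2 .
\]
With $k=0$ and Lemma~\ref{lem:atoms}(ii), this yields $\|\Delta(v)\|\le C'\delta+\varepsilon/2$.

The set $G_k\setminus S_k$ misses $Z_j$ for $j\le k$. It also misses every $O_l$ with $l\ge k$, because $O_l\setminus O_k\subset S_k$. On this set, \eqref{errpoint} therefore gives
\[
\E_k\sum_{l\ge k}|\Delta_l(v)|^2\le C'\delta^2\Pi_k^2 .
\]
A small $\delta$ proves~\eqref{error}.
\end{proof}

\subsection{The antipodal step}
Borsuk's theorem states that an odd continuous map from the closure of a bounded symmetric open neighborhood of $0$ in $\R^d$ into $\R^d$, with no zero on the boundary, has odd Brouwer degree~\cite[Theorem~4.1]{Deimling}.

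\begin{proposition}\label{prop}
Let Assumption~\ref{A1} hold, and let~\eqref{S} hold on the closed ball of radius $2\rho$ around $u^0$. If $\|r-\cR(u^0)\|<\rho/K$, then $\cR(u)=r$ for some $u$ with $\|u-u^0\|\le\rho$.
\end{proposition}

\begin{proof}
By~\eqref{S} and continuity, the image under $\cR$ of the closed ball of radius $\rho$ around $u^0$ is closed. Bounded processes are dense in $N^2$, so we may assume that $|T_k(0)|\le\beta$ for all $k$. It then suffices to find, for each small $\varepsilon>0$, a process $v$ with $\|v\|\le\rho$ and $\|T(v)\|\le\varepsilon$.

\emph{Step 1: constants.}
Take $\varepsilon$ with $K(\|T(0)\|+2\varepsilon)<\rho$ and apply Lemma~\ref{lem:atoms}. Let $p>0$ be the least probability of an atom occurring in one of the $S_k$. Define
\[
c_0=6+3(N+1)\beta^2,\qquad m_0=4\rho^2/p,\qquad
m_k=\max\{m_0,\ C_*(m_{k-1}+4\rho^2+c_0)\},
\]
and put $M=1+\max_{k\le N}\sqrt{m_k}$. Now apply Lemma~\ref{lem:tree} with this $M$. The set
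\[
\mathcal U=\{v\in V:\ \|v\|<\rho,\ \ |v_k|<M\Pi_k\text{ for all }k\}
\]
is a bounded, symmetric, convex open neighborhood of $0$ in $V$. On its closure, consider the continuous homotopy
\[
H_t(v)=Q\bigl[T(v)-T(-tv)+(1-t)T(0)\bigr],\qquad t\in[0,1].
\]

\emph{Step 2: no zero on the boundary.}
Suppose that $v\in\overline{\mathcal U}$ and $H_t(v)=0$. Put $u=u^0+v$ and $\bar u=u^0-tv$. Then $\hat u=(1+t)v$, and
\begin{equation}\label{zero}
\hat\cR=\Delta(v)-\Delta(-tv)-(1-t)QT(0).
\end{equation}
Both $v$ and $-tv$ satisfy~\eqref{error}. By~\eqref{S},
\[
\|v\|\le\|\hat u\|\le K(2\varepsilon+\|T(0)\|)<\rho .
\]
Let $e_k,s_k$ be as in Lemma~\ref{lem:point}. Averaging preserves the bound $\beta$, so~\eqref{zero} and~\eqref{error} give $s_k\le c_0\Pi_k^2$ on $G_k\setminus S_k$. We claim that
\[
e_k\le m_k\Pi_k^2\quad\text{on }G_k .
\]
On $S_k$, the variable $e_k$ is constant on atoms of probability at least $p$, and $\E e_k\le\|\hat u\|^2\le4\rho^2$. So $e_k\le m_0$ there. This also settles $k=0$. For $k\ge1$, the set $G_k\setminus S_k$ lies in $D_k\cap G_{k-1}$. On it, \eqref{point} and the claim for $k-1$ give
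\[
e_k\le C_*(m_{k-1}+4\rho^2+c_0)\Pi_k^2 .
\]
The claim follows by induction.

Hence $|v_k|\le\sqrt{e_k}<M\Pi_k$ on $G_k$, while $v_k=0$ elsewhere. Thus $v\in\mathcal U$.

\emph{Step 3: degree.}
The map $H_1$ is odd, and $H_0=QT$. By Borsuk's theorem and homotopy invariance, $QT$ has odd degree on $\mathcal U$. So $QT(v)=0$ for some $v\in\mathcal U$, and then $\|T(v)\|=\|\Delta(v)\|\le\varepsilon$.
\end{proof}

\subsection{Completion of the principal theorem}
We use the following inversion theorem~\cite[\S1]{Plastock}. Let $F$ be a local homeomorphism between Banach spaces. Suppose that every continuous path $g$ on $[0,t_0)$, $t_0<\infty$, for which $t\mapsto F(g(t))$ is affine has a limit as $t\uparrow t_0$. Then $F$ is a homeomorphism onto the whole target space.

\begin{proof}[Proof of Theorem~\ref{thm}]
The implications (a)$\Rightarrow$(b)$\Rightarrow$(c) are immediate. Assume (c). Proposition~\ref{prop} applies at every $u^0$ for all small $\rho$, so $\cR$ is an open map. By~\eqref{S} it is locally injective. Hence $\cR$ is a local homeomorphism whose local inverses are $K$-Lipschitz.

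Let $g$ be a continuous path with $\cR(g(t))=r+t(\bar r-r)$. It is locally Lipschitz with constant $K\|\bar r-r\|$, and therefore Lipschitz with that constant on its whole interval. By completeness it has a limit at the endpoint. So $\cR$ is a homeomorphism of $N^2$. The same bound, applied to $g(t)=\cR^{-1}(r+t(\bar r-r))$ on $[0,1]$, shows that $\cR^{-1}$ is $K$-Lipschitz. This proves (a).

For~\eqref{coef}, note that $\cR(u)=0$. The components of $\cR(\bar u)$ are, up to sign, $\delta\Lambda$, $\delta\Phi$, $\delta f_k$ and $\delta b_k+\delta\sigma_kw_k$. Since $\|\delta b_k+\delta\sigma_kw_k\|^2=\|\delta b_k\|^2+\|\delta\sigma_k\|^2$, estimate~\eqref{S} gives~\eqref{coef}.
\end{proof}

\subsection{Proofs of the corollaries}
Let $J(x,y)=(y,-x)$, a skew isometry of $N^2$. For $v=(\tilde x,\tilde y)\in N^2$, conditioning on $\cH_k$ gives the duality identity
\begin{equation}\label{dual}
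\langle\cR(u),Jv\rangle=\langle u,Jv\rangle-\langle\Lambda,\tilde y_0\rangle+\E\langle\Phi,\tilde x_N\rangle-\sum_{k\in\mathbb T}\E\langle\Gamma_k,\theta_k(v)\rangle ,
\end{equation}
where the coefficients are evaluated along $u$. Write $s=\|\hat\cR\|$. For time-local coefficients, each of $\|\hat b_k\|,\|\hat\sigma_k\|,\|\hat f_k\|$ is at most $2L\|\hat\theta_k\|$, and $\|\hat\Phi\|\le2L\|\hat x_N\|$.

\begin{proof}[Proof of Corollary~\ref{c1}]
The estimate is the duality computation of~\cite{NMLT,ZMT}. By~\eqref{dual}, $\cP=\langle\hat\cR,J\hat u\rangle$, so $|\cP|\le s\|\hat u\|$. Put $q=s+(s\|\hat u\|)^{1/2}$.

Under (A), forward induction bounds every $\|\hat x_k\|$ by a multiple of $q$. Backward induction with the Lipschitz bounds then does the same for $\|\hat y_k\|$. Under (B), the two inductions are taken in the opposite order. In both cases $\|\hat u\|\le C_1q$ with $C_1=C_1(N,L,C_0)$. Young's inequality gives~\eqref{S}, and Theorem~\ref{thm} applies.

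Now assume Case~A of~\cite{ZMT}, with active parameter $\mu>0$. In either orientation, the monotonicity inequalities show that $|\cP|$ is at least $\mu$ times the sum of the squared norms of the dominating matrix combinations. Domination then gives $|\hat\Lambda|\le\mu^{-3/2}|\cP|^{1/2}$. Changing first $x_k$ and then $(y'_{k+1},z'_{k+1})$ gives
\[
\|\hat b_k\|,\ \|\hat\sigma_k\|\le2L\|\hat x_k\|+\mu^{-3/2}|\cP|^{1/2}.
\]
This is (A). Case~B of~\cite{ZMT} gives (B) in the same way.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c2}]
Let $m$ be the largest of all the $a_k$ and $c_k$. The equations give
\[
a_0\le s,\qquad \|\hat y_k\|\le s+4Lm,\qquad \|(\hat b_k,\hat\sigma_k)\|\le m+s .
\]
Hence $\ell c_k\le(1+\gamma)m+s$. For $1\le k\le N$, pairing the forward equation with $\hat y_k$ gives
\[
|\E\langle\hat x_k,\hat y_k\rangle|\le(m+s)m+s(s+4Lm).
\]
Pairing the backward or terminal equation with $\hat x_k$ then gives
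\[
\ell a_k^2\le(1+\gamma)m^2+(2+4L)sm+s^2 .
\]
Whichever quantity attains the maximum, either $m\le s$ or
\[
(\ell-1-\gamma)m^2\le(2+4L)sm+s^2 .
\]
So $m$, and hence $\|\hat u\|$, is at most a fixed multiple of $s$. Apply Theorem~\ref{thm}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c3}]
Let $\cR^\sharp$ be the residual of the system in which each of $\Lambda_0,P,\bar P,A_k,\bar A_k$ is replaced by minus its transpose. By~\eqref{dual}, $\langle\cR u,Jv\rangle=-\langle\cR^\sharp v,Ju\rangle$. Thus $\cR^\sharp$ equals the adjoint $\cR^*$ up to composition with surjective isometries.

If $\cR$ is onto, then $\cR^*$ is bounded below, so $\cR^\sharp$ satisfies~\eqref{S}. By Theorem~\ref{thm}, $\cR^\sharp$ is onto, and therefore $\cR$ is injective. The bounded inverse theorem completes the proof.
\end{proof}

\section{Buffer-Adjustment Illustration}\label{sec:game}
Consider a game version of the buffer model of~\cite{ZMT}, with $n$ banks. Bank $i$ chooses adjustments $\pi^i_k\in L^2(\cH_k)$, and its buffer follows
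\[
x^i_0=r^{x,i}_0,\qquad x^i_{k+1}=a_kx_k^i+\alpha_k\pi_k^i+c_k\pi_k^iw_k+r^{x,i}_{k+1}.
\]
Here $a_k,\alpha_k,c_k$ are bounded $\cH_k$-measurable scalars. The bank minimizes
\[
\E\Bigl[\tfrac12\sum_{k\in\mathbb T}|\pi_k^i|^2+\sum_{k=0}^N\Bigl(\tfrac12|x_k^i-g_k^i|^2+r_k^{y,i}x_k^i\Bigr)\Bigr].
\]
The target $g_k^i$ is an $\cH_k$-measurable function of the other banks' time-$k$ buffers and of their law. It is uniformly Lipschitz and square integrable at the origin. The datum $r\in N^2$ collects the inflows and the linear costs.

\begin{proposition}\label{game}
\begin{itemize}
\item[(i)] Suppose there is $K'$ such that $\|\pi-\bar\pi\|\le K'\|r-\bar r\|$ whenever $\pi,\bar\pi$ are open-loop Nash equilibria for data $r,\bar r$. Then every datum has exactly one equilibrium.
\item[(ii)] Suppose the targets are linear in the other buffers, with bounded random coefficients, and in their means, with deterministic coefficients. If every datum has an equilibrium, then it is unique and depends on the datum in a Lipschitz way.
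\end{itemize}
\end{proposition}

\begin{proof}
Given the controls, define $y_N=x_N-g_N+r_N^y$ and $y_k=a_ky'_{k+1}+x_k-g_k+r_k^y$. Summation by parts shows that the derivative of bank $i$'s cost in a direction $\tau$ is
\[
\sum_{k\in\mathbb T}\E\bigl[\tau_k(\pi_k+\alpha_ky'_{k+1}+c_kz'_{k+1})^i\bigr].
\]
Each cost is convex in the bank's own control. Equilibria are therefore characterized by $\pi_k=-\alpha_ky'_{k+1}-c_kz'_{k+1}$. They correspond bijectively to solutions of~\eqref{system} with
\begin{gather*}
b=a_kx-\alpha_k(\alpha_ky+c_kz),\qquad \sigma=-c_k(\alpha_ky+c_kz),\\
f=-a_ky-x+g_k,\qquad \Phi=x-g_N,\qquad \Lambda=0 .
\end{gather*}
The state and adjoint recursions bound $\|\hat u\|$ by a multiple of $\|\pi-\bar\pi\|+\|r-\bar r\|$. So the hypothesis of (i) gives~\eqref{S}, and Theorem~\ref{thm} applies. Part (ii) is Corollary~\ref{c3}.
\end{proof}

\section{Scope and Limitations}\label{sec:scope}
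\emph{Form of the criterion.} The criterion is an estimate, which still has to be verified in applications. It is not a finite algebraic test like the linear one in~\cite{MMH}. Corollaries~\ref{c1} and~\ref{c2} are only sufficient conditions for it. The criterion characterizes well-posedness for all sources, rather than solvability for one source.

\emph{Weaker a priori information does not suffice.} Take $n=N=1$, $\Lambda=f=\sigma=0$, $b=y$ and $\Phi(x)=x-\varphi(x)$. Solutions correspond to roots $p=\E y_1$ of
\[
\E\varphi(p+r_1^x)=\E[r_1^x+r_1^y].
\]
For $\varphi=\arctan$, every source has at most one solution, and some have none. For $\varphi(x)=|x|$, all solutions obey $\|u\|\le C\|r\|$ with a fixed $C$, and again some sources have none. Thus neither uniqueness nor an a priori bound can replace~\eqref{S}.

\emph{The horizon must be finite.} Consider $x_0=r_0^x$, $x_{k+1}=2x_k+r^x_{k+1}$ and $y_k=r_k^y$ on square-summable adapted sequences. The shift is an isometry, so~\eqref{S} holds with $K=1$. Yet the source with $r_0^x=1$ and all other entries zero forces $x_k=2^k$, which is not square summable.

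\emph{Cases not treated.} The proof uses finite-dimensional states, global Lipschitz continuity and unconditional laws. Laws conditioned on a common noise are not covered. The degree argument does not provide a numerical method.

\section{Conclusion}\label{sec:end}
For finite-horizon Lipschitz mean-field FBS$\Delta$Es with finite-dimensional states, a local a priori stability estimate with a common constant is equivalent to global well-posedness. Domination--monotonicity is one way to obtain that estimate, and strong coupling without orientation is another. Once the estimate is known for the given system, existence needs no further structure.

\begin{thebibliography}{99}
\bibitem{ZMT} Y. Zheng, Q. Meng, M. Tang, Fully coupled nonlinear mean-field FBS$\Delta$Es: solvability and an LQ buffer-adjustment illustration, arXiv:2610.02467.
\bibitem{HP} Y. Hu, S. Peng, Solution of forward-backward stochastic differential equations, Probab. Theory Related Fields 103 (1995) 273--283.
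\bibitem{Yong} J. Yong, Finding adapted solutions of forward-backward stochastic differential equations: method of continuation, Probab. Theory Related Fields 107 (1997) 537--572.
\bibitem{PW} S. Peng, Z. Wu, Fully coupled forward-backward stochastic differential equations and applications to optimal control, SIAM J. Control Optim. 37 (1999) 825--843.
\bibitem{Yu} Z. Yu, On forward-backward stochastic differential equations in a domination-monotonicity framework, Appl. Math. Optim. 85 (2022).
\bibitem{TY} R. Tian, Z. Yu, Mean-field type FBSDEs under domination-monotonicity conditions and application to LQ problems, arXiv:2203.14654.
\bibitem{JL} S. Ji, H. Liu, Solvability of one kind of forward-backward stochastic difference equations, Comm. Statist. Theory Methods 53 (2024).
\bibitem{NMLT} Z. Niu, Q. Meng, X. Li, M. Tang, Fully coupled nonlinear FBS$\Delta$Es: solvability and LQ control insights, arXiv:2410.01749.
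\bibitem{RSZ} C. Reisinger, W. Stockinger, Y. Zhang, A posteriori error estimates for fully coupled McKean--Vlasov forward-backward SDEs, IMA J. Numer. Anal. 44 (2024).
\bibitem{Wang} D. Wang, Solution to a McKean--Vlasov forward-backward stochastic difference equation and applications to optimal control with law-delay, arXiv:2608.26424.
\bibitem{CZ} R. Chen, Q. Zhang, Fully coupled nonlinear forward-backward stochastic difference equations: spectral contraction and infinite-horizon maximum principle, arXiv:2609.11354.
\bibitem{MMH} Ma, Mou and Ho, work on fully coupled linear mean-field FBS$\Delta$Es (2025), cited as described in~\cite[Section~1]{ZMT}.
\bibitem{Deimling} K. Deimling, Nonlinear Functional Analysis, Springer, 1985.
\bibitem{Petryshyn} W. V. Petryshyn, Generalized Topological Degree and Semilinear Equations, Cambridge University Press, 1995.
\bibitem{Warga} J. Warga, Optimal Control of Differential and Functional Equations, Academic Press, 1972.
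\bibitem{Plastock} R. Plastock, Homeomorphisms between Banach spaces, Trans. Amer. Math. Soc. 200 (1974) 169--183.
\bibitem{Villani} C. Villani, Optimal Transport: Old and New, Springer, 2009.
\end{thebibliography}

\end{document}
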